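# Peer Oversight by Lot: Optimal Division of Control in Stochastic Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer oversight protects a decision process by dividing control over it among several agents. Mohsen and Naumov determined when such a division can exclude harm in a mechanism without chance. This article finds the division that minimises expected harm when an unknown set of $t$ out of $n$ agents collude, in any finite mechanism with chance moves, cycles, and harms of unequal severity. Each decision is made by one agent, all moves are public, and control may depend on the history and on lotteries. It is optimal to draw one agent by lot, leave it in sole control until it first departs from a plan, and then draw a successor. An optimal plan can be computed exactly in polynomial time for each fixed $t$, and with error $2^{-b}$ in time that is also polynomial in $t$ and $b$. It is also shown that $k$ agents suffice for a quantitative form of $k$-oversight. If lotteries are forbidden, then the attainability of a given risk is undecidable, already for three agents.

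**Keywords:** peer oversight, counterfactual responsibility, collusion, mechanism design, Markov decision processes

## 1. Introduction

This article asks how control should be shared among agents, some of whom may be rogue, when no arrangement is perfectly safe. We begin with an example.

### 1.1. Oversight without Certainty

An agent is counterfactually responsible for a harmful outcome if, at some point on the way to it, the agent could have prevented harm single-handedly. Mohsen and Naumov (2026) say that a mechanism ensures *peer $k$-oversight* if every harmful outcome has at least $k$ responsible agents. Such a mechanism withstands any $k-1$ colluders. They prove that $k$ agents suffice whenever some redistribution of the decisions achieves this property, and they find such a redistribution in polynomial time.

Their theory has no chance moves, treats all harms alike, and offers no advice when $k$-oversight is impossible. Consider a factory that makes up to three decisions about a tank of pollutant.

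1. It can *spill* the tank into a pond, which causes harm $0.6$ and ends the process, or *keep* it.
2. It can send a kept tank to a treatment plant by *truck* or by *pipeline*. The truck overturns into a lake with probability $0.2$, which causes harm $1$.
3. The pipeline has a valve above the lake. To *open* the valve causes harm $1$. To *close* it causes no harm.

Two AI agents are available. One of them is rogue, and the owner does not know which. If the owner names the agent who makes the first decision, then that agent might be the rogue one. Hence, no arrangement without lotteries guarantees an expected harm below $0.6$.

### 1.2. Earning Trust

Suppose instead that the owner draws one agent by lot and gives it instructions. The other agent takes over as soon as an instruction is disobeyed.

The obvious instructions are to keep the tank, use the pipeline, and close the valve. They give expected harm $0.5$, because a rogue agent waits for the valve. Using the truck gives $0.4$, because an honest agent then causes $0.2$ and a rogue agent spills the tank. A mixture is better than both.

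**Proposition 1.** *If the owner tosses a fair coin between the truck and the pipeline after the tank has been kept, then the expected harm is at most $0.35$, whichever agent is rogue.*

*Proof.* If the honest agent is drawn, the expected harm is $0.1$. If the rogue agent is drawn, it gets $0.6$ by spilling. By waiting, it gets at most $0.2$ when the truck is chosen and at most $1$ otherwise, which is again $0.6$ on average. Finally, $(0.1+0.6)/2=0.35$. ∎

Thus, an agent is given access to the valve only after passing up a smaller opportunity, and only often enough that waiting does not pay. Many other arrangements are conceivable. The owner could rotate the agents, reserve dangerous decisions for a fresh agent, or redraw after each chance event. We show that none of these can improve on the best arrangement of the above kind, in this mechanism or in any other.

### 1.3. Contribution

We consider finite mechanisms that are known to the designer, in which every move is public and is made either by chance or by a single agent. The designer may assign decisions using the whole history and lotteries. An unknown set of $t<n$ rogue agents is fixed before the process starts.

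Theorem 1 shows that every way of dividing control is weakly dominated, for all $t$ at once, by one in which an agent drawn by lot serves until its first deviation. It also identifies the least possible risk with the value of a one-agent problem with a random number of faults. Theorem 2 uses this to show that $k$ agents suffice for a quantitative form of $k$-oversight. The criterion of Mohsen and Naumov is the special case of no chance and zero risk (Corollary 1).

Theorem 3 computes an optimal arrangement. For each fixed $t$, the algorithm is exact and runs in polynomial time. For arbitrary $t$, it has error $2^{-b}$ and runs in time polynomial in the size of the mechanism, $\log n$, $t$, and $b$.

Theorem 4 shows that this tractability depends on the lotteries. Without them, no algorithm can decide whether three agents, two of them rogue, can be held to expected harm $1/3$.

## 2. Mechanisms, Schemes, and Peer Oversight

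**Definition 1.** A *(stochastic) mechanism* consists of a finite directed graph $(V,E)$, an initial node $q$, and the following data.

1. Each sink $u$ has a rational *harm* $h(u)\in[0,1]$.
2. Each other node is either a *decision node*, with at least two successors, or a *chance node*, with a rational probability distribution on its successors.

A *play* is a maximal path from $q$. Its harm is that of its sink, or $0$ if the play is infinite. A *decision edge* is an edge that leaves a decision node. The mechanism of Section 1.1 has three decision nodes and one chance node.

Let $[n]=\{1,\dots,n\}$ be the set of agents. An *order* at a decision node $u$ is a pair $(a,v)$ consisting of an agent $a$ and a successor $v$ of $u$, called the *instruction*. Agent $a$ may then move to any successor of $u$. It *obeys* if it moves to $v$ and *deviates* otherwise. A *transcript* is a finite path from $q$ in which each decision node carries an order, except possibly the last node of the path.

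**Definition 2.** A *scheme* for $n$ agents assigns a distribution on orders to each transcript that ends at a decision node without an order. It is *deterministic* if each of these distributions is concentrated on one order. A *strategy* of a set $Z\subseteq[n]$ assigns a move to each transcript that ends with an order to a member of $Z$.

Agents therefore know the scheme and see the whole past, but they do not see future lotteries.

We often describe a scheme as a procedure with private random bits. The set of bit sequences consistent with a transcript does not depend on the agents' strategies. Conditioning on this set turns the procedure into a scheme with the same distribution of transcripts against all strategies (Kuhn, 1953).

**Definition 3.** For $0\le t<n$, the *risk* $R_t(S)$ of a scheme $S$ is the supremum of the expected harm over all sets $Z$ of size $t$ and all strategies of $Z$, when the agents outside $Z$ always obey. Let $\mathrm{OPT}_{n,t}$ be the infimum of $R_t(S)$ over all schemes for $n$ agents.

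Proposition 1 says that $\mathrm{OPT}_{2,1}\le0.35$ in our example. Next, we relax counterfactual responsibility to allow for a residual risk $\varepsilon\ge0$.

**Definition 4.** An agent *holds harm to $\varepsilon$* from a transcript if it has a strategy under which the expected harm of the continued process is at most $\varepsilon$, for every strategy of the other agents. The agent is *$\varepsilon$-responsible* along a transcript if it holds harm to $\varepsilon$ from some prefix of that transcript.

**Definition 5.** A scheme ensures *$(k,\varepsilon)$-oversight* if at least $k$ agents are $\varepsilon$-responsible along every transcript that ends at a sink of positive harm and has positive probability under some strategies.

Suppose that there is no chance, all harms are $0$ or $1$, and each node is always assigned to the same agent. Then $(k,0)$-oversight is the $k$-oversight of Mohsen and Naumov (2026).

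## 3. First Result: Draw by Lot, Replace at the First Deviation

A *plan* is a scheme for a single agent, so that its orders are just instructions. An *attack* is a strategy of this agent. For an attack $\alpha$ and an integer $j\ge0$, let $\alpha^j$ be the attack that follows $\alpha$ until it has deviated $j$ times and obeys from then on.

**Definition 6.** The *$(n,t)$-budget* is a random integer $B\in\{0,\dots,t\}$ with
$$\Pr(B\ge j)=\binom tj\Big/\binom nj\qquad(0\le j\le t).$$
For a plan $\pi$, let $J_{n,t}(\pi)$ be the supremum, over attacks $\alpha$, of the expected harm of $\pi$ against $\alpha^B$. Here $B$ is independent of all other randomness.

If the agents are lined up in a uniformly random order, then the number of rogue agents ahead of the first honest one has this distribution. Note that neither the plan nor the attack knows $B$.

**Definition 7.** The *incumbency scheme* $\pi^{(n)}$ of a plan $\pi$ privately draws a uniformly random ordering $c_1,\dots,c_n$ of the agents. It issues the instructions of $\pi$ and addresses them to $c_{\min(j+1,n)}$, where $j$ is the number of deviations so far.

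Equivalently, each successor is drawn from the unused agents at the moment when it is needed, so no secrecy is required.

**Lemma 1.** *$R_t(\pi^{(n)})\le J_{n,t}(\pi)$ for each plan $\pi$.*

*Proof.* Fix a set $Z$ of size $t$ and a strategy $s$ of $Z$. Let $r=(r_1,\dots,r_t)$ list $Z$ in the order in which its members occur among $c_1,\dots,c_n$. Let $B$ be the number of them that precede the first agent outside $Z$. Then $B$ is an $(n,t)$-budget. It depends only on the set of positions occupied by $Z$, so it is independent of $r$.

For each $r$, define an attack $\alpha_r$ as follows. While fewer than $t$ deviations have occurred, it attaches the name $r_{j+1}$ to every instruction issued after exactly $j$ deviations and applies $s$ to the resulting transcript. Afterwards, it obeys.

We have $c_{j+1}=r_{j+1}$ for $j<B$, and agent $c_{B+1}$ never deviates. Hence, the play of $\pi^{(n)}$ against $s$ is the play of $\pi$ against $\alpha_r^B$. Conditional on $r$, its expected harm is at most $J_{n,t}(\pi)$. ∎

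For a scheme $S$, let $\bar S$ be the plan that runs $S$ privately and announces its instructions without the names. The next lemma says that no pattern of names can make a scheme safer than this plan.

**Lemma 2.** *$J_{n,t}(\bar S)\le R_t(S)$ for each scheme $S$ for $n$ agents.*

*Proof.* Fix an attack $\alpha$. For each set $Z$ of size $t$, we define a strategy $s_Z$ that maintains a list of distinct agents, initially empty. At an order $(a,v)$, let $w$ be the move of $\alpha$ on the transcript with the names erased.

- If $w=v$, the order is obeyed.
- If $w\ne v$, one agent is appended to the list. This is $a$ if $a$ is not yet listed, and the least unlisted agent otherwise. If the appended agent belongs to $Z$, then $a$ moves to $w$. If not, the attack is abandoned: this order and all later ones are obeyed.

Until the attack is abandoned, all listed agents belong to $Z$. Thus, an unlisted agent exists, because $t<n$, and only members of $Z$ deviate. The list is determined by the transcript and $Z$. Therefore, $s_Z$ is a strategy of $Z$.

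Draw in advance, for every transcript, the outcome of the next lottery of $S$ or of the next chance move. Call this collection $\omega$. Given $\omega$, consider the run in which *every* move of $\alpha$ is carried out. Apply the appending rule to its first $n$ deviations, or to all of them if there are fewer. Complete the list to an ordering of $[n]$ by adding the missing agents in increasing order. This ordering depends on $\omega$ but not on $Z$.

Now choose $Z$ uniformly and independently of $\omega$. Let $B$ be the length of the longest initial segment of the ordering that lies in $Z$. For every $\omega$, the conditional distribution of $B$ is that of an $(n,t)$-budget. Hence, $B$ is independent of $\omega$.

Strategy $s_Z$ carries out the first $B$ deviations of $\alpha$ and no others. So its play is distributed as the play of $\bar S$ against $\alpha^B$. The expected harm of the latter is therefore an average over $Z$ of numbers that are at most $R_t(S)$. ∎

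**Theorem 1.** *For every mechanism, every scheme $S$ for $n$ agents, and every $t<n$, the incumbency scheme $\bar S^{(n)}$ satisfies*
$$R_t(\bar S^{(n)})\le R_t(S).$$
*Moreover, $\mathrm{OPT}_{n,t}=\inf_\pi J_{n,t}(\pi)$, where $\pi$ ranges over plans.*

*Proof.* Both statements follow from Lemmas 1 and 2. ∎

The scheme $\bar S^{(n)}$ is built from $S$ without reference to $t$ or $h$. Both lemmas compare whole distributions of plays. Hence, Theorem 1 remains true if harm is any bounded measurable function of the play, such as a penalty for non-termination.

**Theorem 2.** *For every mechanism, $k\ge1$, and $\varepsilon\ge0$, the following are equivalent.*

1. *Some scheme, for any number of agents, ensures $(k,\varepsilon)$-oversight.*
2. *Some scheme for $k$ agents has $R_{k-1}\le\varepsilon$.*
3. *Some incumbency scheme for $k$ agents ensures $(k,\varepsilon)$-oversight.*

*Statements 1 and 2 remain equivalent if both are restricted to deterministic schemes.*

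*Proof.* If a scheme for $k$ agents has $R_{k-1}\le\varepsilon$, then each agent holds harm to $\varepsilon$ from the start by always obeying. Thus, 2 implies 1, and by Theorem 1 it also implies 3. Clearly, 3 implies 1.

Suppose that $S$ ensures $(k,\varepsilon)$-oversight. For each agent and each transcript from which it holds harm to $\varepsilon$, fix a witnessing strategy. Along a transcript of $S$, list the agents $a_1,a_2,\dots$ in the order in which they first become $\varepsilon$-responsible, breaking ties by name. Let $\tau_i$ be the prefix at which $a_i$ enters the list.

The new scheme runs $S$ privately. From $\tau_i$ on, for $i\le k$, it redirects each order to $a_i$ to agent $i$. The instruction becomes the move of the witnessing strategy for $a_i$ and $\tau_i$. Any other order $(a,v)$ becomes $(1,v)$. This scheme is deterministic if $S$ is.

Let agent $i$ obey, and fix a strategy of the other $k-1$ agents. Every move is then a function of the simulated transcript. So the simulation is a run of $S$ against some strategies, in which $a_i$ follows its witnessing strategy from $\tau_i$ on. Conditional on any value of $\tau_i$, the expected harm is at most $\varepsilon$. On the event that $\tau_i$ never occurs, the harm is almost surely $0$ by Definition 5. Hence, statement 2 holds. ∎

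To compare with Mohsen and Naumov (2026), suppose that each chance node has a single successor and that $h$ is the indicator of a set $H$ of sinks. Let $X^+$ be the set of nodes from which every maximal path meets $X$. Put $\mathbb X_0=H^+$ and $\mathbb X_{i+1}=(\mathbb X_i\cup tl(\mathbb X_i))^+$, where $tl(X)$ is the set of predecessors of nodes in $X$. Their *irrecoverability index* $\iota(u)$ is the least $i$ with $u\in\mathbb X_i$, or $\infty$ if there is none. They prove that $\iota$ drops by at most one along each edge, and that each non-sink node has an outgoing edge along which it does not drop.

**Corollary 1.** *In such a mechanism, $\mathrm{OPT}_{n,t}=\binom t{\iota(q)}\big/\binom n{\iota(q)}$ if $\iota(q)\le t$, and $\mathrm{OPT}_{n,t}=0$ otherwise.*

*Proof.* Against a plan whose instructions never lower $\iota$, harm requires at least $\iota(q)$ deviations. Conversely, from a node of $\mathbb X_{i+1}$, an attack can obey until the play meets $\mathbb X_i\cup tl(\mathbb X_i)$ and then enter $\mathbb X_i$ with at most one deviation. If $\iota(q)$ is finite, this attack reaches $H$ against every plan with at most $\iota(q)$ deviations. By Theorem 1, $\mathrm{OPT}_{n,t}=\Pr(B\ge\iota(q))$. ∎

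In particular, $\mathrm{OPT}_{k,k-1}=0$ if and only if $\iota(q)\ge k$, which is their criterion for $k$-oversight.

## 4. Second Result: An Optimal Scheme Is Efficiently Computable

It remains to find the best plan. A plan may use lotteries and unbounded memory. Its later instructions also affect whether a rogue incumbent strikes earlier, so it cannot be found by optimising node by node. We split a plan into *terms*, one for each incumbent, and solve one term at a time.

A *policy* $\sigma$ from a node $u$ assigns a distribution on successors to each path from $u$ that ends at a decision node. Let $A(\sigma)$ be its expected harm. Suppose that each decision edge $e$ has a *reward* $y_e\in[0,1]$. A *stopper* watches the path. When the policy selects $e$, the stopper may end the process and collect $y_e$. If it never does so, it collects the harm of the play. Let $T(\sigma)$ be the supremum of its expected gain.

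**Definition 8.** For $z\ge0$, let $W^y(u,z)=\inf_\sigma\big(A(\sigma)+zT(\sigma)\big)$, where $\sigma$ ranges over policies from $u$.

Intuitively, $z$ is the odds that the incumbent is rogue. For $0\le j\le t$, write $J_j=J_{n-j,t-j}$, and let $U_j(u)$ be the infimum of $J_j$ over plans started at $u$. Thus, $U_0(q)=\mathrm{OPT}_{n,t}$. Put $z_j=(t-j)/(n-t)$ and $y^t=0$. For $j<t$, put
$$y^j_{(u,v)}=\max\{U_{j+1}(w)\mid (u,w)\in E,\ w\ne v\}.$$

**Lemma 3.** *$U_j(u)=W^{y^j}(u,z_j)/(1+z_j)$. Moreover, suppose that policies $\sigma_{j,u}$ attain $W^{y^j}(u,z_j)$ up to $(1+z_j)\delta$, for all $j$ and $u$. Let $\pi$ be the plan that starts with $\sigma_{0,q}$ and switches to $\sigma_{j,w}$ when the $j$-th deviation, for $j\le t$, leads to $w$. Then $J_0(\pi)\le U_0(q)+(t+1)\delta$.*

*Proof.* Consider any plan $\pi$, and let $\sigma$ be the policy that it follows while there are no deviations. For $j=t$, the budget is zero, so $J_t(\pi)=A(\sigma)$.

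Let $j<t$. The $(n-j,t-j)$-budget is positive with probability $z_j/(1+z_j)$. Given that it is positive, subtracting one yields an $(n-j-1,t-j-1)$-budget. An attack consists of a rule for when to deviate first, the move made then, and an attack on each resulting continuation plan. These can be chosen separately. Hence,
$$(1+z_j)J_j(\pi)=A(\sigma)+z_jT_\pi(\sigma).$$
Here $T_\pi$ is defined like $T$, except that the reward for stopping at $(u,v)$ is the largest value of $J_{j+1}$ among the continuation plans after the moves $w\ne v$. This reward is at least $y^j_{(u,v)}$. Therefore, $U_j(u)\ge W^{y^j}(u,z_j)/(1+z_j)$ for all $j\le t$.

Conversely, consider the plan assembled from the given policies, starting at level $j$ and node $u$. We claim that it has
$$J_j\le W^{y^j}(u,z_j)/(1+z_j)+(t-j+1)\delta.$$
This is immediate for $j=t$. If it holds for $j+1$, then by the inequality just proved, the rewards in $T_\pi$ exceed $y^j$ by at most $(t-j)\delta$. This gives the claim for $j$. As $\delta>0$ can be arbitrarily small, both statements follow. ∎

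We now fix rewards $y$ and a rational $\bar z>0$, and compute $W(u,\bar z)=W^y(u,\bar z)$.

**Definition 9.** Let $F$ be a set of decision edges, each with a number $x_e\ge0$. The process $M_F$ is the mechanism in which traversing an edge $e\in F$ ends the play with the pair $(x_e,y_e)$. A sink $u$ gives the pair $(h(u),h(u))$, and an infinite play gives $(0,0)$. The *cost* of a pair $(x,y)$ is $x+zy$. Let $W_F(u,z)$ be the least expected cost from $u$.

For fixed $z$, this is a finite Markov decision process with non-negative terminal costs. We use the following standard facts (Puterman, 1994, Section 7.3; Baier and Katoen, 2008, Section 10.6). The least expected costs form the least non-negative solution of the Bellman equations. One *positional* policy, that is, a fixed choice of successor at each decision node, attains them from all nodes. The costs and such a policy are computable in polynomial time.

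From a given node, a positional policy has an expected pair $(x,y)$ and so defines a line $z\mapsto x+zy$. There are finitely many such lines. Thus, $W_F(u,\cdot)$ is concave and piecewise linear. We write $\partial^+W_F(u,z)$ for its right slope. Between consecutive crossing points of the lines, one positional policy is optimal from all nodes, and its second coordinate at $u$ is the slope of $W_F(u,\cdot)$.

**Lemma 4.** *Fix $z\ge0$.*

1. *If $F\subseteq G$ and each $(u,v)\in G\setminus F$ has cost $W_F(v,z)$, then $W_G(\cdot,z)=W_F(\cdot,z)$.*
2. *If $e=(u,v)\in G$ has cost less than $W_G(v,z)$, then $W_{G\setminus\{e\}}(\cdot,z)\ge W_G(\cdot,z)$.*

*Proof.* For part 1, $W_F(\cdot,z)$ solves the Bellman equations of $M_G$, so $W_G\le W_F$. Conversely, in $M_F$, follow an optimal policy of $M_G$ until an edge of $G\setminus F$ is traversed, and an optimal policy of $M_F$ afterwards. This costs $W_G$.

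For part 2, let $f(c)$ be the least expected cost from $v$ in $M_G$ when the cost of $e$ is changed to $c$. It is a minimum of affine functions with slopes in $[0,1]$. Hence, $f(c)-c$ is non-increasing. It is positive at the original cost of $e$, and by part 1 it is zero at $c_1=W_{G\setminus\{e\}}(v,z)$. So $c_1$ exceeds the original cost. By part 1 again, deleting $e$ from $G$ has the same effect as raising its cost to $c_1$. This lowers no value. ∎

The algorithm raises $z$ from $0$ to $\bar z$ and collects the edges at which a stopper is willing to stop. Start with $F_0=\varnothing$ and $\zeta_0=\zeta_1=0$. Round $i=1,2,\dots$ has three steps.

1. Let $G$ be the set of all decision edges. For each $e=(u,v)\in G\setminus F_{i-1}$, set $x_e=W_{F_{i-1}}(v,\zeta_i)-\zeta_iy_e$.
2. While some $e=(u,v)\in G\setminus F_{i-1}$ has $\partial^+W_G(v,\zeta_i)>y_e$, delete one such edge from $G$. Let $F_i$ be the final set.
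3. Let $\zeta_{i+1}$ be the least $z\in(\zeta_i,\bar z]$ such that either $z=\bar z$, or $\partial^+W_{F_i}(v,z)\le y_e$ for some decision edge $e=(u,v)\notin F_i$. Halt if $\zeta_{i+1}=\bar z$.

**Lemma 5.** *Each round $i$ is well defined and has the following properties.*

1. *The numbers $x_e$ are non-negative.*
2. *$W_{F_i}(\cdot,\zeta_i)=W_{F_{i-1}}(\cdot,\zeta_i)$.*
3. *For each decision edge $e=(u,v)\notin F_i$, all slopes of $W_{F_i}(v,\cdot)$ on $(\zeta_i,\zeta_{i+1})$ exceed $y_e$.*
4. *If $i\ge2$, then $F_i\supsetneq F_{i-1}$.*

*Proof.* We use induction on $i$. Item 1 is clear for $i=1$. For $i\ge2$, let $e=(u,v)\notin F_{i-1}$, and let $(x,y)$ be the pair at $v$ of a policy that is optimal in $M_{F_{i-1}}$ just left of $\zeta_i$. Then $x\ge0$ and, by item 3 for the previous round, $y>y_e$. Hence, $x_e=x+\zeta_i(y-y_e)\ge0$.

By Lemma 4(1), every set $G$ in Step 2 satisfies $W_G(\cdot,\zeta_i)=W_{F_{i-1}}(\cdot,\zeta_i)$. This proves item 2.

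When $e=(u,v)$ is deleted, the functions $W_G(v,z)$ and $x_e+zy_e$ agree at $\zeta_i$, and the first has the larger right slope. So Lemma 4(2) applies to all $z$ slightly above $\zeta_i$. Since the values at $\zeta_i$ do not change, the deletion lowers no right slope at $\zeta_i$. Thus, every deleted edge still satisfies its strict inequality at the end of Step 2. Right slopes are right-continuous step functions, so $\zeta_{i+1}$ exists and item 3 holds.

If $F_i=F_{i-1}$ for $i\ge2$, then item 3 contradicts the choice of $\zeta_i<\bar z$ in the previous round. This proves item 4. ∎

By item 4, the algorithm halts after $r\le|E|+1$ rounds. The next two lemmas show that it finds the right value.

**Lemma 6.** *$W(u,z)\ge W_{F_i}(u,z)$ for all nodes $u$, all $0\le i\le r$, and all $z\ge\zeta_i$.*

*Proof.* We use induction on $i$. Fix a policy $\sigma$. Let the stopper wait for the first edge $e\in F_i$. If there is none, it collects the harm, and the play contributes to $A+zT$ exactly its cost in $M_{F_i}$. This settles the case $i=0$.

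Otherwise, let $v$ be the head of $e$, and let $\sigma'$ be the continuation of $\sigma$ from there. The stopper can secure $\max(y_e,T(\sigma'))$ up to an arbitrarily small error. Let $l\le i$ be such that $e\in F_l\setminus F_{l-1}$. As $z\ge\zeta_l\ge\zeta_{l-1}$, the induction hypothesis for $l-1$ gives
$$
\begin{aligned}
A(\sigma')+z\max(y_e,T(\sigma'))&\ge A(\sigma')+\zeta_lT(\sigma')+(z-\zeta_l)y_e\\
&\ge W_{F_{l-1}}(v,\zeta_l)+(z-\zeta_l)y_e=x_e+zy_e.
\end{aligned}
$$
Taking expectations, $A(\sigma)+zT(\sigma)$ is at least the expected cost of $\sigma$ in $M_{F_i}$. ∎

To match this bound, we use $2r$ positional policies, called *modes*. Mode $i^+$ is optimal in $M_{F_i}$ just right of $\zeta_i$. Mode $i^-$ is optimal in $M_{F_i}$ just left of $\zeta_{i+1}$. For $m=i^\pm$, let $(x_m(u),y_m(u))$ be its expected pair in $M_{F_i}$ from $u$.

**Lemma 7.** *There is a policy $\sigma^*$, whose only memory is the current mode, such that $A(\sigma^*)+\bar zT(\sigma^*)\le W_{F_r}(u,\bar z)$ from every node $u$.*

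*Proof.* For each $e=(u,v)\in F_r$, we first find a distribution $\mu_e$ on modes such that
$$\mathbb E_{m\sim\mu_e}\,x_m(v)=x_e,\qquad \mathbb E_{m\sim\mu_e}\,y_m(v)\le y_e.\tag{1}$$
Let $e\in F_i\setminus F_{i-1}$. Since $e$ survived Step 2, $y_{i^+}(v)\le y_e$.

*Case 1:* $i=1$. Then $x_{1^+}(v)=W_{F_1}(v,0)=x_e$ by Lemma 5(2). Let $\mu_e$ be concentrated on $1^+$.

*Case 2:* $i\ge2$. By Lemma 5(2), both $m=i^+$ and $m=(i-1)^-$ satisfy
$$x_m(v)+\zeta_iy_m(v)=x_e+\zeta_iy_e.$$
By Lemma 5(3), $y_{(i-1)^-}(v)>y_e$. Mix these two modes so that the expectation of $y_m(v)$ is exactly $y_e$. The expectation of $x_m(v)$ is then $x_e$.

Policy $\sigma^*$ starts in mode $r^-$. In mode $i^\pm$, it follows that positional policy until it traverses an edge $e\in F_i$. It then draws a new mode from $\mu_e$ and continues.

Consider the resulting Markov chain on pairs $(m,u)$. By (1), both $x_m(u)$ and $y_m(u)$ are non-negative supermartingales, and both equal $h(u)$ at a sink. Suppose that mode $m=i^\pm$ selects $e=(u,v)$. If $e\in F_i$, then $y_m(u)=y_e$. Otherwise, $y_m(u)=y_m(v)>y_e$ by Lemma 5(3). So $y_m(u)$ always bounds the reward for stopping.

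Since the pair $(m,u)$ determines the selected edge, the stopper's decision is a stopping time of this chain. Optional stopping gives $A(\sigma^*)\le x_{r^-}(u)$ and $T(\sigma^*)\le y_{r^-}(u)$ from the starting node $u$. Finally, $x_{r^-}(u)+\bar zy_{r^-}(u)=W_{F_r}(u,\bar z)$. ∎

**Lemma 8.** *The values $W(\cdot,\bar z)$ and a policy attaining them can be computed exactly in time polynomial in the total encoding length $L$ of the mechanism, $y$, and $\bar z$.*

*Proof.* By Lemmas 6 and 7, it suffices to implement the algorithm and construct $\sigma^*$.

We first bound the numbers involved. Under a positional policy in any $M_G$, the probability of ending at a given sink or edge solves a linear system of size polynomial in $L$. Hence, in each line $x+zy$, the slope $y$ has polynomial length. The intercept $x$ is an affine combination of the numbers $x_e$, for $e\in G$, with coefficients of polynomial length. These polynomial bounds do not depend on the round.

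If $\zeta_{i+1}<\bar z$, then $\zeta_{i+1}$ is a crossing point $(x'-x)/(y-y')$ of two lines of $M_{F_i}$. So it is also such an affine combination of the numbers $x_e$, for $e\in F_i$. The same holds for each new number, which has the form $x+\zeta_{i+1}(y-y_e)$. Thus, each round adds only polynomially many bits to a common denominator of all the numbers $x_e$ and to their numerators. Since $r\le|E|+1$, all lines and crossing points have polynomial length.

Consequently, the denominators of all crossing points are bounded by a known integer $N$ of polynomial length. Let $z$ be a rational with denominator $d$. No other crossing point lies at distance less than $1/(Nd)$ from $z$. So one-sided slopes and optimal policies at $z$ are found by solving $M_G$ at $z\pm1/(2Nd)$.

Step 2 makes at most $|E|$ deletions. The condition in Step 3 is monotone in $z$ by concavity. If it first holds below $\bar z$, binary search locates $\zeta_{i+1}$ with error less than $1/(2N^2)$, and continued fractions recover it exactly. The modes and the distributions $\mu_e$ are then obtained as in Lemma 7. ∎

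**Theorem 3.** *For every mechanism and all $t<n$, the value $\mathrm{OPT}_{n,t}$ is attained by an incumbency scheme whose plan has at most $2|E|+2$ modes in each term.*

1. *For each fixed $t$, this scheme and its risk can be computed exactly in time polynomial in the size of the mechanism and $\log n$.*
2. *For arbitrary $t$ and $b$, a scheme of risk at most $\mathrm{OPT}_{n,t}+2^{-b}$ can be computed in time polynomial in the size of the mechanism, $\log n$, $t$, and $b$.*

*Proof.* Since $z_t=0$, the values $U_t$ are the least expected harms, and a positional policy attains them. Compute $U_{t-1},\dots,U_0$ and the corresponding optimal policies by Lemmas 3 and 8. By Lemma 3 with $\delta=0$ and by Lemma 1, the incumbency scheme of the assembled plan is optimal. For fixed $t$, this composes a fixed number of polynomial-time computations, which proves part 1.

For part 2, round the computed values down to multiples of a number $\eta$ after each level. The inputs to Lemma 8 then remain short. Changing all rewards by at most $\gamma$ changes $T(\sigma)$ by at most $\gamma$, for every $\sigma$. So all computed rewards are within $(t+1)\eta$ of the true ones. The computed policies therefore satisfy Lemma 3 with $\delta=2(t+1)\eta$. Take $\eta=2^{-b-1}/(t+1)^2$. ∎

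Together with Theorem 2, part 1 decides in polynomial time, for each fixed $k$, whether $(k,\varepsilon)$-oversight is achievable for a given mechanism and rational $\varepsilon$.

In the example of Section 1.1, $\bar z=1$. The non-zero rewards are $y_{\rm keep}=0.6$, $y_{\rm pipeline}=0.2$, and $y_{\rm close}=1$. Round 1 gives $F_1=\{\text{close}\}$. The value at the choice of route is then $\min(z,\,0.2+0.2z)$, whose slope falls below $0.6$ at $\zeta_2=1/4$. Round 2 adds the edge *keep* with $x_{\rm keep}=0.1$. Hence, $\mathrm{OPT}_{2,1}=(0.1+0.6)/2=0.35$, and the arrangement of Proposition 1 is optimal.

## 5. Third Result: Without Lotteries, Oversight Is Undecidable

In this section, there are three agents and all schemes are deterministic. The *profile* of a scheme started at a node is the vector $p=(p_1,p_2,p_3)$, where $p_i$ is the supremum of the expected harm when agent $i$ obeys. Thus, $R_2=\max_ip_i$. The *total* of a profile is $p_1+p_2+p_3$.

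Let $p^w$ be the profile of the continuation scheme after a move to $w$. At a chance node, $p$ is the expectation of $p^w$. At a decision node with order $(a,v)$,
$$p_a=p^v_a,\qquad p_i=\max_wp^w_i\quad(i\ne a).\tag{2}$$
In particular, $p\ge p^v$ in every coordinate.

It is undecidable whether a finite set of Wang tiles can tile the plane (Berger, 1966). By compactness, this is equivalent to tiling a quadrant. Given tiles $1,\dots,m$, we use two finite automata. Each accepts an infinite word if it has an infinite run on it.

- Automaton $\mathcal R$ accepts $c_1c_1'c_2c_2'\dots$ if $c_1c_2\dots$ is a legal row of tiles and each $c_j'$ may be placed above $c_j$.
- Automaton $\mathcal G$ accepts the words over $\{0,\dots,m\}$ that have $0$ in every even position.

If $\mathcal R$ accepts nothing, then there is no tiling, and the reduction outputs a single sink of harm $1$. Otherwise, delete the states with no infinite run. Duplicate transitions so that each state has at least two.

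Put $\beta=4m+1$. For a bounded integer sequence $\delta$, let $[\delta]=\sum_{j\ge1}\delta_j\beta^{-j}$, and let $|\delta|$ be the sequence of absolute values. The mechanism has the following parts.

- **Gadgets.** For $0\le d<1$, the decision node $L_d$ leads to two sinks, of harms $(1-d)/2$ and $(1+d)/2$. The decision node $K_d$ leads to $L_d$ and to a sink of harm $0$.
- **Automata.** Each state is a decision node whose successors are its outgoing transitions. A transition that reads $c$ is a chance node. It leads to its target state with probability $1/\beta$ and to a gadget otherwise. The gadget is $L_{c/(\beta-1)}$ for $\mathcal R$ and $K_{c\beta/(\beta-1)^2}$ for $\mathcal G$. Let $s_{\mathcal R}$ and $s_{\mathcal G}$ be the initial states.
- **Hub.** The decision node $o$ leads to $s_{\mathcal R}$ and to a chance node $o'$. Node $o'$ returns to $o$ with probability $1/\beta$ and leads to $s_{\mathcal G}$ otherwise.
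- **Start.** Node $q$ leads with equal probabilities to three chance nodes, each with the single successor $o$.

**Lemma 9.**

1. *A profile at $s_{\mathcal R}$ has positive coordinates and satisfies $p_i+p_j\ge1$ for $i\ne j$. If $p_1+p_2=1$, then $p_1-p_2=[\delta]$ for some $\delta$ such that $\mathcal R$ accepts $|\delta|$.*
2. *A profile at $s_{\mathcal G}$ has total at least $1$. If the total is $1$ and $p_3=0$, then $\frac{\beta-1}\beta(p_1-p_2)=[\gamma]$ for some $\gamma$ such that $\mathcal G$ accepts $|\gamma|$.*

*Proof.* At $L_d$, each coordinate is $(1\pm d)/2$, and the two agents who do not receive the order have $(1+d)/2$. Thus, any two coordinates sum to at least $1$. If they sum to exactly $1$, they differ by $\pm d$.

At $K_d$, by (2), the two agents who do not receive the order have their coordinates from $L_d$, which are positive. So the total is at least $1$. If it is $1$ and $p_3=0$, then agent 3 receives the order and $p_1-p_2=\pm d$.

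From the initial state of either automaton, follow the instructions of the scheme, letting chance always lead to the next state. This traces an infinite run. Let $p^{(l)}$ be the profile at the gadget of its $l$-th transition. By (2),
$$p\ge\sum_{l\ge1}(\beta-1)\beta^{-l}p^{(l)}.$$
The weights sum to $1$, which gives the stated lower bounds. In the two equality cases, equality must hold in the relevant coordinates of this inequality and at every gadget. Summing the differences $\pm d$ with their weights gives the stated expansions. ∎

**Lemma 10.** *A profile at $o$ has total at least $1$. If some profile at $o$ has total $1$, then the tiles can tile a quadrant.*

*Proof.* By renaming, assume that agent 3 receives the order at $o$. By (2) and Lemma 9(1), $p_1+p_2\ge1$.

Suppose that the total is $1$. Then $p_3=0$, and $p_1,p_2$ equal the corresponding coordinates at $s_{\mathcal R}$. Hence, $p_1-p_2=[\delta]$, where $\mathcal R$ accepts $|\delta|$.

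A profile at $s_{\mathcal R}$ has total at least $3/2$, so the instruction at $o$ is $o'$. Therefore,
$$p\ge\tfrac1\beta\,p'+\tfrac{\beta-1}\beta\,p'',$$
where $p'$ is the profile at the next visit to $o$ and $p''$ is the profile at $s_{\mathcal G}$. Both have total at least $1$. So equality holds, both totals are $1$, and $p'_3=p''_3=0$.

An agent who does not receive the order at $o$ has a positive coordinate by (2) and Lemma 9(1). Thus, agent 3 also receives the order at the next visit, and the argument above applies to $p'$. Using Lemma 9(2), we obtain
$$[\delta]=[\delta']/\beta+[\gamma],$$
where $p'_1-p'_2=[\delta']$, automaton $\mathcal R$ accepts $|\delta'|$, and $\mathcal G$ accepts $|\gamma|$.

Put $\delta'_0=0$. The integers $\delta_j-\delta'_{j-1}-\gamma_j$ have absolute value at most $3m<\beta-1$. They must all vanish, because the first non-zero one would outweigh the rest of the expansion. Taking even $j$ gives $\delta_{2l}=\delta'_{2l-1}$ for all $l$. So the upper row of $|\delta|$ is the lower row of $|\delta'|$. Repeating this at every visit to $o$ produces a tiling. ∎

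**Lemma 11.** *If the tiles can tile a quadrant, then some profile at $o$ has total at most $1$.*

*Proof.* Let $\delta^l$ interleave rows $l$ and $l+1$ of the tiling. Put $\gamma^l_j=\delta^l_j-\delta^{l+1}_{j-1}$, with $\delta^{l+1}_0=0$. Then $\mathcal R$ accepts $\delta^l$, automaton $\mathcal G$ accepts $|\gamma^l|$, and
$$[\delta^l]=[\delta^{l+1}]/\beta+[\gamma^l].$$
If an automaton is entered after the $l$-th visit to $o$, the instructions at its states follow a fixed run on $\delta^l$ or $|\gamma^l|$, respectively. As long as this run is followed, assign a *balance* $\Delta$ to each non-sink position:

- at the $l$-th visit to $o$ or $o'$, it is $[\delta^l]$;
- at a state and at the transition chosen there, it is $[\eta]$ in $\mathcal R$ and $\frac\beta{\beta-1}[\eta]$ in $\mathcal G$, where $\eta$ is the part of $\delta^l$ or $\gamma^l$ still unread at that state;
- at $K_d$ and $L_d$, it is $\pm d$, with the sign of the digit just read.

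By the choice of the gadget parameters, the balance at each chance node is the expectation of the next balance.

Agent 3 receives all orders at $o$ and at the nodes $K_d$. It is instructed to move to $o'$ and to the harmless sink, respectively. Hence, $p_3=0$.

At states and at nodes $L_d$, the order goes to agent 2 if $\Delta\ge0$ and to agent 1 otherwise. The instruction at $L_d$ is always the sink of harm $(1-d)/2$. After the first deviation at a state, all later orders at states and at nodes $L_d$ go to the other one of agents 1 and 2, with arbitrary instructions at states.

Suppose that agent 1 obeys. Define a potential that equals $h$ at sinks. Elsewhere, it equals $(1+\Delta)/2$ until agent 2 deviates at a state, and $1/2$ afterwards. Chance moves preserve its expectation, and moves of agent 3 do not increase it. Agent 2 can first deviate at a state only when $\Delta\ge0$, so this does not increase it either. At $L_d$, either agent 1 takes the smaller harm, or the potential is $(1+d)/2$.

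The potential is therefore a non-negative supermartingale, and $p_1\le(1+[\delta^1])/2$. Symmetrically, $p_2\le(1-[\delta^1])/2$. ∎

**Theorem 4.** *It is undecidable whether a given mechanism has a deterministic scheme for three agents with $R_2\le1/3$. Equivalently, it is undecidable whether some deterministic scheme ensures $(3,1/3)$-oversight.*

*Proof.* If $R_2\le1/3$, then the profile at $q$ has total at most $1$. It is the average of three profiles at $o$, so a tiling exists by Lemma 10.

Conversely, given a tiling, use the scheme of Lemma 11 on the three branches from $q$, with the three cyclic shifts of the agents' names. Each coordinate at $q$ is then at most $1/3$. The second formulation follows from Theorem 2. ∎

## 6. Related Work

Peer oversight is due to Mohsen and Naumov (2026). In their construction, control depends only on the current node. Our schemes may also use the history and lotteries, so our results do not replace that positional construction. Corollary 1 shows that the extra freedom does not change their criterion for zero risk, and it gives the least risk when the criterion fails.

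Controllers that tolerate a maximal number of overridden moves were studied by Dallal, Neider and Tabuada (2016) and by Neider, Weinert and Zimmermann (2020). Grover et al. (2026) study such resilience in stochastic systems. Mannor, Mebel and Xu (2012) consider Markov decision processes with a bounded number of parameter deviations. These works concern a single controller. Theorem 1 shows that dividing control among untrusted agents leads to a different fault model, in which the number of faults is random and unknown to both sides.

Replacing a leader upon misbehaviour is a familiar device in Byzantine fault tolerance (Castro and Liskov, 1999). What is new in Theorem 1 is that this device, combined with a lottery, is optimal among all schemes. Protocols for using untrusted AI agents are studied under the name of AI control (Greenblatt et al., 2024). Griffin et al. (2024) model them as multi-objective partially observable stochastic games. The idea that stakes should rise as a partner forgoes chances to betray appears in Sobel (1985) and Watson (2002).

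The algorithm closest to Section 4 is that of Zhang, Cheng and Conitzer (2022), who plan for an agent that must never wish to quit. It is exact for finite horizons and approximate for discounted infinite horizons. We borrow from it the search over the relative weight of two payoffs, and the mixing of two neighbouring optimal policies to meet a threshold. In our problem, the stopper's value is part of the objective, and the process is undiscounted and may have cycles. Step 2 is a form of strategy improvement (Hoffman and Karp, 1966).

Finally, Chen et al. (2013) proved undecidability for deterministic strategies in stochastic games with several objectives. The use of tight thresholds as tests in Section 5 follows the spirit of their proof. Our setting has only one harm function and interchangeable agents, so the separate objectives have to arise from the division of control itself.

## 7. Conclusion

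We have determined how to divide control optimally against $t$ unknown colluders in a finite stochastic mechanism with public moves. One agent, drawn by lot, should hold all control until it first deviates. The best instructions need only a small memory and are computable in polynomial time, exactly for fixed $t$ and to any prescribed number of bits in general. Without lotteries, the design problem is undecidable.

Two computational questions remain open. One is the exact complexity when $t$ is part of the input. The other is the decidability of the lottery-free problem for two agents. Our proof of Theorem 1 also relies on deviations being seen at once. Finding the optimal scheme when they can go unnoticed is a natural next problem.
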